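\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\He}{\mathrm{He}}
\title{\textbf{All $D$-Optimal Comparison Depths in $2^K$ Paired Comparisons with Third-Order Interactions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the comparison depths and weights of the $D$-optimal approximate designs for linear paired comparisons with two-level attributes and up to third-order interactions, for every profile strength $S\geq4$ and every number $K\geq S$ of attributes. The known bound of four depths is lowered to two, with exactly three exceptions: $(S,K)=(4,4)$ requires four depths, while $(5,6)$ and $(14,16)$ require three. Two depths also suffice for interactions of up to $t$ attributes, provided that $t\geq6$ is even and $S$ exceeds a bound depending only on $t$.
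\end{abstract}

\section{Introduction}
Paired comparisons are a standard tool for measuring preferences in psychology, marketing and health economics (see Gro{\ss}mann and Schwabe, 2015). A respondent sees two alternatives and reports how strongly one is preferred to the other. The alternatives are described either by all $K$ attributes under study (full profiles) or by only $S<K$ of them (partial profiles). By symmetry, the design problem amounts to deciding in how many of the displayed attributes the two alternatives should differ. This number is the comparison depth.

For first-order interactions, optimal designs go back to van Berkum (1987), Street et al.\ (2001), Schwabe et al.\ (2003) and Gra{\ss}hoff et al.\ (2003). Second-order interactions of two-level attributes were studied by Nyarko and Schwabe (2019). The work closest to ours is Nyarko (2019a), who considered third-order interactions, that is, interactions of four attributes. His Theorem~3 states that the $D$-optimal design uses at most four depths, which lie in two pairs of adjacent integers, but it does not locate them. He solved the case $S=K=4$, where all four depths occur, and found numerically that two depths suffice for $S=K=5,\dots,12$. The bound of four was extended to a general common number of levels in Nyarko (2019b). Approximate and exact designs for interactions of up to four attributes are also considered by Nyarko and Doku-Amponsah (2022).

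Here we solve the two-level problem with third-order interactions for all $K\geq S\geq4$. Apart from three pairs $(S,K)$, the optimal design uses at most two depths, which we give explicitly. The main step is to list the depths in the alternating order $0,S,1,S-1,2,\dots$. The variance function of the optimal design, which typically has two peaks in the natural order, is unimodal in this one. The same ordering shows that two depths suffice for interactions of up to any fixed even number of attributes once $S$ is large enough.

Sections~2 and~3 describe the setting and the model. The results are stated in Section~4 and discussed in Section~5. The Appendix contains the proofs.

\section{General Setting}
Let the utility of an alternative $\mathbf i$ have mean $\mathbf f(\mathbf i)^\top\boldsymbol\beta$, up to an effect common to both members of a pair. Here $\mathbf f$ is known and $\boldsymbol\beta\in\mathbb R^p$ is unknown. The $n$th comparison yields
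\[
Y_n(\mathbf i,\mathbf j)=(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\boldsymbol\beta+\varepsilon_n ,
\]
where the errors are centered and uncorrelated and have equal variances. An (approximate) design $\xi$ is a probability measure on the finite set $\mathcal X$ of admissible pairs. It is $D$-optimal if it maximizes the determinant of
\[
\mathbf M(\xi)=\sum_{(\mathbf i,\mathbf j)\in\mathcal X}\xi(\mathbf i,\mathbf j)\,(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top .
\]
Up to a constant factor, this is also the information matrix of the Bradley--Terry choice model at $\boldsymbol\beta=\mathbf 0$.

A nonsingular design has the variance function
\[
(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\mathbf M(\xi)^{-1}(\mathbf f(\mathbf i)-\mathbf f(\mathbf j)),
\]
whose mean under $\xi$ is $p$. By the equivalence theorem of Kiefer and Wolfowitz (1960), $\xi$ is $D$-optimal if and only if this function is at most $p$ on $\mathcal X$. In that case it equals $p$ on the support of $\xi$.

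\section{Third- and Higher-Order Interactions Models}
The two levels of each attribute are coded by $\pm1$, and an attribute that is not displayed is coded by $0$. For profile strength $S$, the design region $\mathcal X^{(S)}$ consists of all pairs $\mathbf i,\mathbf j\in\{-1,0,1\}^K$ which have exactly $S$ non-zero components, in the same positions. If up to $t$ attributes interact, the regression functions are
\[
f_R(\mathbf i)=\prod_{k\in R}i_k,\qquad R\subseteq\{1,\dots,K\},\quad 1\leq|R|\leq t .
\]
There are $p_r=\binom Kr$ parameters involving $r$ attributes, and $p=p_1+\dots+p_t$. Throughout, $t$ is even and $4\leq t\leq S\leq K$. The third-order interactions model of Nyarko (2019a) is the case $t=4$.

\section{Optimal Designs}
Let $\mathcal X_d^{(S)}$ be the set of pairs of comparison depth $d$, and let $\bar\xi_d$ be the uniform design on it. These sets are the orbits under permutations of attributes and of levels. Averaging a design over these permutations preserves the weights $w_d$ of the orbits and does not decrease the determinant (see Schwabe, 1996). We may therefore work with invariant designs $\bar\xi=\sum_dw_d\bar\xi_d$.

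Denote by $H_r(d)$ the number of $r$-subsets of $\{1,\dots,S\}$ that meet $\{1,\dots,d\}$ in an odd number of elements, and put $h_r(d)=4H_r(d)/p_r$. We write $H_r(\bar\xi)$ and $h_r(\bar\xi)$ for the averages with weights $w_d$. For $t=4$ the next lemma is contained in Nyarko (2019a).

\begin{lemma}\label{lem:inf}
The matrix $\mathbf M(\bar\xi)$ is diagonal, with entry $h_r(\bar\xi)$ for each $R$ of size $r$. If it is nonsingular, the variance function takes on $\mathcal X_d^{(S)}$ the value
\[
V(d)=\sum_{r=1}^ta_rH_r(d),\qquad\text{where}\quad a_r=\frac{p_r}{H_r(\bar\xi)}=\frac4{h_r(\bar\xi)} .
\]
\end{lemma}

\begin{lemma}\label{lem:uni}
All $D$-optimal designs, invariant or not, give the same weights $w_d^*$ to the sets $\mathcal X_d^{(S)}$.
\end{lemma}

Hence there is exactly one invariant $D$-optimal design $\xi^*$, and the number of depths used is the same for every optimal design. Our main result bounds this number.

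\begin{theorem}\label{thm:main}
In the third-order interactions model, the $D$-optimal designs use exactly four comparison depths if $(S,K)=(4,4)$, exactly three if $(S,K)=(5,6)$ or $(14,16)$, and at most two for all other $K\geq S\geq4$.
\end{theorem}

We prove this by finding the designs. Let $P_r^S(z)$ be the coefficient of $y^r$ in $(1-y)^{(S-z)/2}(1+y)^{(S+z)/2}$. This is the binary Krawtchouk polynomial of degree $r$, written in the variable $z=S-2d$ (see MacWilliams and Sloane, 1977, Chapter~5), and
\begin{equation}\label{eq:kraw}
2H_r(d)=\binom Sr-P_r^S(S-2d).
\end{equation}
For $\ell=0,\dots,S$ put
\[
\delta_\ell=\begin{cases}(S-\ell)/2,&S-\ell\text{ even},\\ (S+1+\ell)/2,&S-\ell\text{ odd}.\end{cases}
\]
Thus $\delta_S,\delta_{S-1},\delta_{S-2},\dots$ is the list $0,S,1,S-1,\dots$ of all depths.

\begin{lemma}\label{lem:inc}
For a nonsingular invariant design, the increments $\Delta(\ell)=V(\delta_\ell)-V(\delta_{\ell-1})$ are
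\[
\Delta(\ell)=\begin{cases}-\sum_{r\text{ odd}}a_rP_r^S(\ell),&S-\ell\text{ even},\\[1mm]
-\sum_{r\text{ odd}}(a_{r+1}-a_r)P_r^{S-1}(\ell),&S-\ell\text{ odd},\end{cases}
\]
where the sums run over $r=1,3,\dots,t-1$.
\end{lemma}

We start with full profiles. For $1\leq d\leq S$ define
\[
\zeta_d=\frac{S+1-d}{S+1}\,\bar\xi_d+\frac d{S+1}\,\bar\xi_{S+1-d}.
\]
Nyarko (2019a) observed that his numerical solutions have this form. The reason is the familiar device from coding theory of adding a parity coordinate, which gives the following lemma.

\begin{lemma}\label{lem:zeta}
Let $K=S$. Then $h_r(\zeta_d)=h_{r+1}(\zeta_d)$ for all odd $r<t$, and $\xi^*=\sum_dw_d^*\zeta_d$.
\end{lemma}

\begin{theorem}\label{thm:full}
If $t=4$ and $K=S\geq5$, then $\xi^*=\zeta_d$ with
\[
d=\Big\lfloor\frac{S-\sqrt{3S-8}}2\Big\rfloor+1 .
\]
\end{theorem}

The pattern $d=\lfloor(S+1)/3\rfloor$ reported by Nyarko (2019a) for $S=5,\dots,12$ thus persists up to $S=18$. It fails at $S=19$, where $d=7$.

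For partial profiles the answer depends on the arithmetic of $S$. Put
\begin{gather*}
d^*=\Big\lfloor\frac{S-\sqrt{3S-2}}2\Big\rfloor+1,\qquad u=S-2d^*,\qquad c=3S-2-u^2,\\
\sigma=(S-1)(S-2),\qquad\kappa=(K-1)(K-2).
\end{gather*}
Then $u$ is the largest integer of the same parity as $S$ with $u^2<3S-2$, and $2\leq u\leq S-2$. The number $c$ is positive, even and not congruent to $2$ modulo $3$. This leaves three possibilities:
\begin{itemize}
\item $c=4$, which means that $S=3\nu^2+2$ and $u=3\nu$ for an integer $\nu\geq1$;
\item $c=6$, which means that $3S-8$ is a square;
\item $c\geq10$.
\end{itemize}
Write $\xi(d,d')$ for the best design of the form $(1-w)\bar\xi_d+w\bar\xi_{d'}$. Its weight is found from the decreasing function
\[
\sum_{r=1}^4\frac{p_r\,(H_r(d')-H_r(d))}{(1-w)H_r(d)+wH_r(d')},
\]
which is the derivative of $\ln\det\mathbf M$ in $w$. We have $w=0$ if this function is non-positive at $0$, and $w=1$ if it is non-negative at $1$. Otherwise $w$ is its zero in $(0,1)$, which solves an equation of degree at most three.

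\begin{theorem}\label{thm:part}
Let $t=4$ and $K>S\geq4$.
\begin{itemize}
\item[(a)] If $c\geq10$, then $\xi^*=\xi(d^*,S+1-d^*)$.
\item[(b)] If $c=4$ and $K<S+\nu$, then $\xi^*=\xi(d^*+1,S-d^*)$.
\item[(c)] If $c=6$, or if $c=4$, $K\geq S+\nu$ and $(S,K)\neq(5,6),(14,16)$, then $\xi^*=w\bar\xi_{d^*}+(1-w)\bar\xi_{S-d^*}$, where $w$ is the point of $[0,1]$ nearest to
\[
\frac12+\frac{S(c\kappa-6\sigma)}{2uc(\kappa+6)} .
\]
\item[(d)] If $(S,K)=(5,6)$, then $\xi^*$ has the depths $1,2,4$ with weights $0.3211$, $0.3267$, $0.3521$. If $(S,K)=(14,16)$, it has the depths $4,5,10$ with weights $0.2152$, $0.1764$, $0.6084$. These weights are rounded, and the exact values are given in the proof.
\end{itemize}
\end{theorem}

In particular, unless $3S-6$ or $3S-8$ is a square, the same pair of depths $d^*$ and $S+1-d^*$ serves for every $K\geq S$, and only the weights change. For large $K$ one of the weights vanishes.

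\begin{corollary}\label{cor:one}
Let $t=4$ and $K\geq2S-1$. Then $\xi^*=\bar\xi_{d^*}$ if $c\leq2u+4$, and $\xi^*=\bar\xi_{S+1-d^*}$ otherwise. This design also maximizes $h_4$.
\end{corollary}

So if at most half of the attributes are displayed, one design is $D$-optimal both for the whole parameter vector and for the third-order interactions alone. Table~\ref{tab} lists the first cases.

\begin{table}[ht]
\centering\small
\setlength\tabcolsep{3.5pt}
\caption{Depths of $\xi^*$ for $t=4$. For $K>S$ one of the two depths may have weight zero. The starred entries apply for $K\geq7$ and $K\geq17$, respectively.}\label{tab}
\begin{tabular}{lccccccccccc}
\toprule
$S$&4&5&6&7&8&9&10&11&12&13&14\\
\midrule
$c$&6&4&12&10&6&16&12&6&18&12&4\\
$K=S$&1--4&2,4&2,5&2,6&3,6&3,7&3,8&4,8&4,9&4,10&5,10\\
$K>S$&1,3&1,4$^*$&2,5&2,6&2,6&3,7&3,8&3,8&4,9&4,10&4,10$^*$\\
$K\geq2S-1$&1&1&5&2&2&7&3&3&9&4&4\\
\bottomrule
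\end{tabular}
\end{table}

Finally we turn to higher-order interactions. The Hermite polynomials are defined by $\He_0=1$, $\He_1(x)=x$ and $\He_{r+1}(x)=x\He_r(x)-r\He_{r-1}(x)$.

\begin{theorem}\label{thm:high}
Let $t\geq6$ be even and let $x_t$ be the largest zero of $\He_{t-1}$. There is a number $S_0(t)$ such that for all $K\geq S\geq S_0(t)$ the $D$-optimal designs use at most two comparison depths. More precisely:
\begin{itemize}
\item[(a)] If $K>S$, the depths of $\xi^*$ lie in $\{\delta_{L-1},\delta_L\}$, where $L$ is an integer nearest to $x_t\sqrt S$.
\item[(b)] If $K=S$, then $\xi^*=\zeta_d$ for some $d$ with $|S+1-2d-x_t\sqrt S|<2$.
\end{itemize}
\end{theorem}

\section{Discussion}
With first-order interactions, optimal pairs of two-level alternatives differ in about half of the displayed attributes (Gra{\ss}hoff et al., 2003). With third-order interactions the optimal depths lie near $(S\pm\sqrt{3S})/2$. Counting the zeros of the variance polynomial allows two adjacent depths at each of these places. We have shown that adjacent depths occur only for three pairs $(S,K)$. By Theorem~\ref{thm:full}, the bound of two cannot be lowered.

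For interactions of up to $t\geq6$ attributes, our result is restricted to even $t$ and large $S$, and we have not computed $S_0(t)$. Attributes with more than two levels, and exact designs with few pairs, are not treated here.

\section*{References}
\begingroup\small
\setlength\parindent{0pt}\setlength\parskip{3pt}
Gra{\ss}hoff, U., Gro{\ss}mann, H., Holling, H. and Schwabe, R. (2003). Optimal paired comparison designs for first-order interactions. \emph{Statistics}, 37:373--386.

Gro{\ss}mann, H. and Schwabe, R. (2015). Design for discrete choice experiments. In \emph{Handbook of Design and Analysis of Experiments}, 787--831. Chapman and Hall/CRC, Boca Raton.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366.

MacWilliams, F. J. and Sloane, N. J. A. (1977). \emph{The Theory of Error-Correcting Codes}. North-Holland, Amsterdam.

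Nyarko, E. (2019a). Optimal $2^K$ paired comparison designs for third-order interactions. arXiv:1908.06092.

Nyarko, E. (2019b). Optimal designs for third-order interactions in paired comparison experiments. arXiv:1912.01578.

Nyarko, E. and Doku-Amponsah, K. (2022). Approximate and exact optimal designs for paired comparison experiments. \emph{Calcutta Statistical Association Bulletin}, 74:42--58.

Nyarko, E. and Schwabe, R. (2019). Optimal designs for second-order interactions in paired comparison experiments with binary attributes. \emph{Journal of Statistical Theory and Practice}, 13.

Schwabe, R. (1996). \emph{Optimum Designs for Multi-Factor Models}. Springer, New York.

Schwabe, R., Gra{\ss}hoff, U., Gro{\ss}mann, H. and Holling, H. (2003). Optimal $2^K$ paired comparison designs for partial profiles. \emph{Tatra Mountains Mathematical Publications}, 26:79--86.

Street, D. J., Bunch, D. S. and Moore, B. J. (2001). Optimal designs for $2^k$ paired comparison experiments. \emph{Communications in Statistics -- Theory and Methods}, 30:2149--2171.

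Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, Providence.

van Berkum, E. E. M. (1987). \emph{Optimal Paired Comparison Designs for Factorial Experiments}. CWI Tract 31, Amsterdam.
\par\endgroup

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:inf}]
The square $(f_R(\mathbf i)-f_R(\mathbf j))^2$ equals $4$ if all attributes of $R$ are displayed and an odd number of them differ, and it equals $0$ otherwise. Its sum over $|R|=r$ is therefore $4H_r(d)$ on $\mathcal X_d^{(S)}$. By symmetry this gives the diagonal entries. For $R\neq R'$, interchanging the levels of an attribute that lies in exactly one of the two sets preserves $\bar\xi$ and changes the sign of the $(R,R')$ entry. So this entry is zero, and the formula for $V$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uni}]
It suffices to consider invariant designs. As $\ln\det$ is strictly concave, all optimal designs share the numbers $H_r(\bar\xi)$ and hence the function $V$. By \eqref{eq:kraw}, $H_1,\dots,H_t$ form a basis of the polynomials of degree at most $t$ that vanish at $0$. Thus $V(d)=p$ has at most $t$ solutions, all non-zero, and every depth used is among them. For each solution $d$, some linear combination of the $H_r$ equals $1$ at $d$ and $0$ at the other solutions. So the $H_r(\bar\xi)$ determine $w_d$.
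\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inc}]
The generating function gives
\[
P_r^S(-z)=(-1)^rP_r^S(z),\qquad P_r^S(\ell\pm1)=P_r^{S-1}(\ell)\pm P_{r-1}^{S-1}(\ell).
\]
If $S-\ell$ is even, then $\delta_\ell$ and $\delta_{\ell-1}$ correspond to $z=\ell$ and $z=-\ell$, and \eqref{eq:kraw} gives the first formula. Otherwise they correspond to $z=-\ell-1$ and $z=\ell-1$. Then $H_r(\delta_\ell)-H_r(\delta_{\ell-1})$ equals $P_r^{S-1}(\ell)$ for odd $r$ and $-P_{r-1}^{S-1}(\ell)$ for even $r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zeta}]
Let $r$ be odd. The number $G=H_r(d)+H_{r+1}(d)$ counts the $(r+1)$-subsets of $\{1,\dots,S+1\}$ that meet $D=\{1,\dots,d\}$ in an odd number of elements. Since $r+1$ is even, we get the same subsets if $D$ is replaced by its complement. Hence $G$ is the same for $d$ and $S+1-d$. An element outside $D$ lies in $H_r(d)$ of these subsets, and an element of $D$ lies in $H_r(S+1-d)$ of them. Double counting yields
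\[
H_r(\zeta_d)=\frac{r+1}{S+1}\,G,\qquad H_{r+1}(\zeta_d)=\frac{S-r}{S+1}\,G .
\]
Their ratio is $p_r/p_{r+1}$, which proves the first claim.

Passing from $\xi^*$ to $\sum_dw_d^*\zeta_d$ therefore preserves each sum $H_r+H_{r+1}$, $r$ odd, and splits it in the ratio $p_r:p_{r+1}$. This split maximizes $p_r\ln H_r+p_{r+1}\ln H_{r+1}$. So the new design is optimal, and it equals $\xi^*$ by Lemma~\ref{lem:uni}.
\end{proof}

\paragraph{Preliminaries for $t=4$.}
Put $c(z)=3S-2-z^2$, so that $c=c(u)$ and $c(u+2)\leq0$. We have $P_1^S(z)=z$ and $P_3^S(z)=-zc(z)/6$. By Lemma~\ref{lem:inc}, $6\Delta(\ell)/\ell$ equals $E(\ell)$ if $S-\ell$ is even and $F(\ell)$ if $S-\ell$ is odd, where
\[
E(\ell)=c(\ell)a_3-6a_1,\qquad F(\ell)=(c(\ell)-3)(a_4-a_3)-6(a_2-a_1).
\]
On $\ell\geq0$ the function $E$ is decreasing, and $F$ is non-increasing if $a_3\leq a_4$.

Consider a nonsingular design $\xi(\delta_{L-1},\delta_L)$ with $L\geq2$. By the equivalence theorem on these two orbits, $V\leq p$ at both depths, with equality at a depth of positive weight. Hence
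\begin{equation}\label{eq:edge}
\Delta(L)\geq0\ \text{ if }w_{\delta_L}>0,\qquad\Delta(L)\leq0\ \text{ if }w_{\delta_{L-1}}>0 .
\end{equation}
We also obtain the following criterion.
\begin{quote}
(C) The design $\xi(\delta_{L-1},\delta_L)$ is $D$-optimal if $a_3\leq a_4$ and the function $E$ or $F$, chosen according to parity, is non-negative at $L-2$ and $L-1$ and non-positive at $L+1$ and $L+2$.
\end{quote}
Indeed, $\Delta(\ell)\geq0$ then holds for all $\ell<L$ and $\Delta(\ell)\leq0$ for all $\ell>L$. So $V\leq p$ everywhere.

With $z=S-2d$, equation \eqref{eq:kraw} reads
\begin{equation}\label{eq:H}
\begin{aligned}
2H_1(d)&=S-z,&12H_3(d)&=S\sigma+zc(z),\\
4H_2(d)&=S^2-z^2=\sigma+c(z),\qquad&48H_4(d)&=(\sigma+c(z))(\sigma+4-c(z)).
\end{aligned}
\end{equation}
For $0<d<S$ it follows that
\begin{equation}\label{eq:ratio}
\frac{h_2(d)}{h_1(d)}=\frac{S+z}{K-1},\qquad\frac{h_3(d)}{h_1(d)}=\frac{\sigma+z(S+z)}\kappa,\qquad\frac{h_4(d)}{h_2(d)}=\frac{\sigma+4-c(z)}{(K-2)(K-3)} .
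\end{equation}
For $S\geq5$ these ratios are positive, so $\bar\xi_d$ is nonsingular. If $K>S\geq5$ and $0<d<S$, the numbers $a_r$ of $\bar\xi_d$ satisfy
\begin{align}
a_2-a_1&>0&&\text{if }z<0,\label{eq:neg}\\
a_2-a_1&\leq a_4-a_3&&\text{if }z\geq2,\ c(z)\geq4\text{ and }a_3\leq a_4.\label{eq:pos}
\end{align}
Here \eqref{eq:neg} is immediate from \eqref{eq:ratio}. For \eqref{eq:pos}, note that $h_4/h_2\leq1$, that is, $a_2\leq a_4$. Moreover,
\[
\frac{K-1}{K-3}\,(\sigma+4-c(z))\leq\frac{S\sigma}{S-2}=\sigma+2(S-1)\leq\sigma+z(S+z),
\]
which gives $h_4/h_3\leq h_2/h_1$. Therefore
\[
a_2-a_1=a_2(1-h_2/h_1)\leq a_2(1-h_4/h_3)\leq a_4(1-h_4/h_3)=a_4-a_3 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Here $z=S-2d$ is the largest integer of the parity of $S$ with $z^2<3S-8$. Thus $1\leq z\leq S-4$ and $c(z+2)\leq6<c(z)$. As $c(z)$ is even and not congruent to $2$ modulo $3$, we have $c(z)\geq10$. Put $L=z+1$, so that $\zeta_d$ has the depths $\delta_{L-1}$ and $\delta_L$.

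By Lemma~\ref{lem:zeta}, $a_1=a_2$ and $a_3=a_4$, so $F$ vanishes identically. By the proof of that lemma, $h_2(\zeta_d)$ and $h_4(\zeta_d)$ are the values of $h_2(d)$ and $h_4(d)$ for full profiles with $S+1$ attributes. So \eqref{eq:ratio} gives
\[
\frac{a_1}{a_3}=1+\frac{L^2-S+1}\sigma .
\]
Since $L\geq2$, we have $3L^2-3\geq(L+1)^2\geq3S-8$, and hence $L^2\geq S-1$. From $z^2\leq3S-12$ and $z\leq S-4$ we get $L^2-S+1\leq4S-18\leq2\sigma/3$. Therefore $6\leq6a_1/a_3\leq10$, and so $E(L-1)\geq0\geq E(L+1)$. Thus $V$ attains its maximum at both $\delta_{L-1}$ and $\delta_L$. This maximum is $p$, because $V$ has mean $p$ under $\zeta_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}]
\emph{Parts (a) and (b).} Put $z=u$ in (a) and $z=u-2$ in (b), and let $L=z+1$. The proposed design is $\xi(\delta_{L-1},\delta_L)$, and its depths correspond to $z$ and $z'=-z-2$. In (a) we have $S\geq6$. In (b) we have $\nu\geq2$, $S\geq14$ and $c(z)=4u$. In both cases $c(z)\geq10$ and $2\leq z\leq S-4$, the upper bound because $c(S-2)=-(S-1)(S-6)\leq0$. We verify (C) in five steps.

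(i) \emph{$a_3\leq a_4$.} This means $4H_4\leq(K-3)H_3$, so it suffices to show $4H_4\leq(S-2)H_3$ at both depths. For $y\in\{z,z'\}$, equation \eqref{eq:H} gives
\begin{equation}\label{eq:34}
12\big((S-2)H_3-4H_4\big)=\sigma(S-6)+(S-2)\,y\,c(y)+c(y)(c(y)-4).
\end{equation}
All three terms are non-negative for $y=z$, and in case (a) also for $y=z'$. In case (b) we have $z'=-u$, and the sum is $(S-2)((S-1)(S-6)-4u)>0$.

(ii) \emph{$E(L-1)\geq0$.} At $z'$ we have $h_3/h_1\leq\sigma/\kappa<1$. At $z$ we use $6z\leq z^2+9\leq3S-3$ to obtain
\[
6\big(\sigma+z(S+z)\big)=6\big(S^2+Sz-c(z)\big)\leq9S^2-3S-60<10S(S-1)\leq10\kappa .
\]
So $6h_3<10h_1$ holds for every mixture. This gives $6a_1<10a_3\leq c(z)a_3$.

(iii) \emph{$E(L+1)\leq0$.} In case (a) this follows from $c(u+2)\leq0$. In case (b) we need $h_3/h_1\geq2/3$. By \eqref{eq:ratio}, this ratio decreases as the weight $w$ of $\delta_L$ increases, and at $w=1$ it equals $(S^2-Su-4)/\kappa$. Since $K\leq S+\nu-1$,
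\[
3(S^2-Su-4)-2\kappa\geq\nu(9\nu^3-39\nu^2+40\nu-16),
\]
which is positive for $\nu\geq4$. For $(S,K)=(29,30)$ the left side is $104$. Two cases remain, and in each we evaluate one mixture:
\[
\begin{array}{ccccc}
(S,K)&w&(H_1,H_2,H_3,H_4)&\Delta(L)&h_3/h_1\\\hline
(14,15)&1/2&(7.5,\ 42.5,\ 185,\ 515)&-0.44\ldots&0.81\ldots\\
(29,31)&3/4&(17,\ 192,\ 1830,\ 11964)&-0.61\ldots&0.74\ldots
\end{array}
\]
As $\Delta(L)$ is the derivative in $w$ of the concave function $\ln\det\mathbf M$, the best weight is smaller than the tabulated one. Hence $h_3/h_1>2/3$ in these cases too.

(iv) \emph{$F(L-2)\geq0$.} If $w_{\delta_L}>0$, this follows from \eqref{eq:edge} and (i). Otherwise \eqref{eq:pos} applies and gives $F(z-1)\geq(c(z-1)-9)(a_4-a_3)\geq0$.

(v) \emph{$F(L+2)\leq0$.} If $w_{\delta_{L-1}}>0$, this follows from \eqref{eq:edge} and (i). Otherwise it follows from \eqref{eq:neg}, (i) and $c(z+3)<0$.

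\medskip
\emph{Part (c).} Take $L=u$, so that $\delta_L=d^*$ and $\delta_{L-1}=S-d^*$. Give weight $w$ to $d^*$ and put $x=(2w-1)u$. Then $2H_1=S-x$ and $12H_3=S\sigma+cx$, while $H_2$ and $H_4$ do not depend on $w$. The concave function $p_1\ln(S-x)+p_3\ln(S\sigma+cx)$ is maximal at
\[
x_0=\frac{S(c\kappa-6\sigma)}{c(\kappa+6)} .
\]
So the stated design is $\xi(\delta_{L-1},\delta_L)$, and we verify (C) for it.

Clearly $E(u+2)<0$. If $w>0$, then $E(u-2)\geq E(u)\geq0$ by \eqref{eq:edge}. If $w=0$, then $a_1<a_3$ by \eqref{eq:ratio}, and $E(u-2)>0$ because $c(u-2)=c+4u-4>6$. It remains to show that $a_3\leq a_4$ and $F(u-1)\geq0\geq F(u+1)$.

First let $S=4$, so that $u=2$ and
\[
F(1)=6(a_4-a_3-a_2+a_1),\qquad F(3)=-2(a_4-a_3)-6(a_2-a_1).
\]
For $K=5$ we have $w=5/6$ and $(a_1,\dots,a_4)=(15/4,10/3,15/4,5)$. For $K\geq6$ we have $w=1$ and $(a_1,\dots,a_4)=(p_1,p_2/3,p_3/3,p_4)$. This vector is $(6,5,20/3,15)$ for $K=6$, and it satisfies $a_1\leq a_2\leq a_3\leq a_4/3$ for $K\geq7$. The three inequalities hold in each case.

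Now let $S\geq5$. Then $u\geq3$ if $c=4$, and $u\geq4$ if $c=6$. Put
\[
T=\frac{S\sigma+cx}{\sigma+c},\qquad A=\frac{a_4}{a_3}=\frac{(K-3)T}{\sigma+4-c},\qquad B=\frac{a_2}{a_3}=\frac T{K-2} .
\]
The number $T$ increases with $x$. It equals $S\kappa/(\kappa+6)$ at $x=x_0$ and $S-c/(S\pm u)$ at $x=\pm u$. We have $\kappa\geq6(S-1)$, because $(S,K)=(5,6)$ is excluded. As $\min(x_0,u)\leq x\leq u$, it follows that $S-1\leq T<S$. Together with $K\geq S+1$ and $c\geq4$ this gives $AB\geq1$ and $A\geq B$. Consequently $A+B\geq2$, and
\begin{equation}\label{eq:AB}
|B-1|\leq A-1 .
\end{equation}
In particular $a_3\leq a_4$. Substituting $6a_1=ca_3-E(u)$ into $F$ yields
\begin{equation}\label{eq:F}
\frac{F(u\mp1)+E(u)}{a_3}=(c-4\pm2u)(A-1)-6(B-1)+c-6 .
\end{equation}

If $w>0$, then $E(u)\geq0$, and \eqref{eq:AB} and \eqref{eq:F} give
\[
F(u+1)/a_3\leq(c+2-2u)(A-1)\leq0 .
\]
If $w=0$, then $F(u+1)\leq0$ by \eqref{eq:neg}, since $c(u+1)-3=c-4-2u<0$.

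If $w=1$, then $F(u-1)\geq0$ by \eqref{eq:pos}, since $c-4+2u\geq6$. If $w<1$, then $E(u)\leq0$, and it suffices to show that the right side of \eqref{eq:F} with the upper sign is non-negative. For $c=6$ it is at least $(2u-4)(A-1)\geq0$. For $c=4$ it equals $2Q$, where
\[
Q=3\nu(A-1)-3B+2=T\Big(\frac{K-3}{\nu(S-1)}-\frac3{K-2}\Big)-3\nu+2 .
\]
If $K\geq S+\nu+1$, then $A\geq(K-3)/(S-2)\geq1+1/(3\nu)$ and $B<1$, so $Q>0$. If $K=S+\nu$, then $\nu\geq3$, because $\nu=1,2$ are the excluded cases. Write $T=S-1+\tau$, where $\tau\geq1-4/(S-u)\geq4/5$. Inserting $S=3\nu^2+2$ gives
\[
Q=-\frac4{\nu(3\nu+1)}+\tau\Big(\frac{K-3}{\nu(S-1)}-\frac3{\nu(3\nu+1)}\Big)\geq\frac{\tau(3\nu-2)-4}{\nu(3\nu+1)}>0 .
\]

\medskip
\emph{Part (d).} For $(S,K)=(5,6)$ we have $(p_1,\dots,p_4)=(6,15,20,15)$ and $p=56$. The vectors $(H_1,\dots,H_4)$ at $d=1,2,4$ are
\[
(1,4,6,4),\qquad(2,6,6,2),\qquad(4,4,4,4).
\]
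Their affine hull is the plane given by $y_2+y_4=8$ and $2y_1+3y_3+y_4=24$. Define positive numbers $a_r$ by
\[
a_2=\frac{19+\sqrt{7081}}{32},\qquad8a_2+12a_1=p,\qquad a_3=\frac32a_1,\qquad a_4=a_2+\frac{a_1}2,
\]
and put $y_r=p_r/a_r$. The first equation of the plane is equivalent to $16a_2^2-19a_2-105=0$, which holds. The second then follows from
\[
p=\sum_ra_ry_r=a_2(y_2+y_4)+\frac{a_1}2(2y_1+3y_3+y_4).
\]
The barycentric coordinates of $(y_1,\dots,y_4)$ are $w_2=(y_2-4)/2$, $w_4=(6-y_3)/2$ and $w_1=1-w_2-w_4$.

For $(S,K)=(14,16)$ we have $(p_1,\dots,p_4)=(16,120,560,1820)$ and $p=2516$. The vectors at $d=4,5,10$ are
\[
(4,40,184,520),\qquad(5,45,190,510),\qquad(10,40,180,520).
\]
Their affine hull is given by $2y_2+y_4=600$ and $2y_1+3y_3+2y_4=1600$. Define
\[
a_2=\frac{\sqrt{227809}-37}{150},\qquad300a_2+800a_1=p,\qquad a_3=\frac32a_1,\qquad a_4=a_1+\frac{a_2}2,
\]
and $y_r=p_r/a_r$. The first equation is equivalent to $375a_2^2+185a_2-3774=0$, which holds, and the second again follows from $\sum_ra_ry_r=p$. The barycentric coordinates are $w_5=(y_2-40)/5$, $w_{10}=(y_1-4-w_5)/6$ and $w_4=1-w_5-w_{10}$.

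In both cases the coordinates have the positive values stated in the theorem. They define a design on $\delta_{u-2},\delta_{u-1},\delta_u$ whose numbers $a_r$ are those above. These satisfy $E(u)=F(u-1)=0$ and $a_3<a_4$. By the monotonicity of $E$ and $F$, the function $V$ attains its maximum at all three depths. This maximum is therefore $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $S=K=4$ the weights $w_d=\binom4d/15$, $d=1,\dots,4$, are optimal (Nyarko, 2019a, Theorem~4). Indeed, they give $a_r=15/8$ and $V(d)=15$ for $d\geq1$. Theorems~\ref{thm:full} and~\ref{thm:part} cover all other cases. Lemma~\ref{lem:uni} transfers the count to every $D$-optimal design.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Let $c\in\{4,6\}$. Then $c\leq2u+4$, and Theorem~\ref{thm:part}(c) applies. We have
\[
c\kappa\geq4(2S-2)(2S-3)\geq6(2S^2-2S-4)\geq6(S^2+Su-c).
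\]
By \eqref{eq:ratio} this says that $E(u)\geq0$ for $\bar\xi_{d^*}$, so $\bar\xi_{d^*}$ is the best mixture.

Let $c\geq10$. Then Theorem~\ref{thm:part}(a) applies, and
\[
F(u+1)=(c-2u-4)(a_4-a_3)-6(a_2-a_1).
\]
For $\bar\xi_{d^*}$ we have $a_1\leq a_2$ by \eqref{eq:ratio} and $a_3\leq a_4$ by \eqref{eq:34}. If $c\leq2u+4$, then $F(u+1)\leq0$, and $\bar\xi_{d^*}$ is the best mixture.

Otherwise $c-2u-4=3S-5-(u+1)^2$ is at least $4$, being positive, even and not congruent to $2$ modulo $3$. For $\bar\xi_{S+1-d^*}$, equations \eqref{eq:34} and \eqref{eq:ratio}, with $u\leq S-4$ and $S\geq6$, give
\[
\frac{a_3}{a_4}\leq\frac{S-2}{K-3}\leq\frac12,\qquad\frac{a_2}{a_4}\leq\frac{\sigma+2u}{(K-2)(K-3)}\leq\frac{S^2-S-6}{(2S-3)(2S-4)}\leq\frac13 .
\]
Hence $F(u+1)\geq2a_4-6a_2\geq0$, and $\bar\xi_{S+1-d^*}$ is the best mixture.

Finally, $48H_4=(\sigma+2)^2-(c(z)-2)^2$ is maximal at $|z|=u$ if $c\leq2u+4$, and at $|z|=u+2$ otherwise.
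\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
All quantities refer to $\xi^*$. Limits are taken as $S\to\infty$ with $t$ fixed, and all error terms are uniform in $K\geq S$. The recurrence
\[
(r+1)P_{r+1}^S(z)=zP_r^S(z)-(S-r+1)P_{r-1}^S(z)
\]
gives by induction the classical approximation
\begin{equation}\label{eq:herm}
r!\,S^{-r/2}P_r^S(x\sqrt S)=\He_r(x)+O(1/S)
\end{equation}
in the sense of coefficients, and the same holds with $P_r^{S-1}$ in place of $P_r^S$. Put $q_r(z)=P_r^S(z)/\binom Sr$. Since $P_r^S$ has the parity of $r$, it follows that $q_r(z)=(z/S)^r+O(1/S)$ uniformly for $|z|\leq S$.

\emph{Step 1: location of the support.} Let
\[
m_r=\sum_dw_d^*q_r(S-2d),\qquad b_r=\frac{p_r}{1-m_r}>0 .
\]
By \eqref{eq:kraw},
\begin{equation}\label{eq:ab}
V(d)=\sum_rb_r\big(1-q_r(S-2d)\big),\qquad\frac{a_r}{a_{r+1}}=\frac{S-r}{K-r}\cdot\frac{1-m_{r+1}}{1-m_r} .
\end{equation}
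Each $q_r(S-2d)$ has mean zero if $d$ is binomial with parameters $S$ and $1/2$. Averaging $V\leq p$ thus gives $\sum_rb_r\leq p=p_t(1+O(1/S))$. Since $t$ is even, $m_t\geq-O(1/S)$, and so $b_t\geq p_t(1-O(1/S))$. Hence $b_r=O(b_t/S)$ for $r<t$.

At a depth of the support we have $V=p\geq\sum_rb_r$, so $\sum_rb_rq_r(z)\leq0$ for $z=S-2d$. This forces $(z/S)^t=O(1/S)$. Therefore all $m_r$ tend to zero, and \eqref{eq:ab} gives $a_r/a_s=O(1)$ for $r\leq s$.

The values $x=z/\sqrt S$ of the support minimize the polynomial
\[
t!\,S^{-t/2}\sum_r\frac{a_r}{a_t}P_r^S(x\sqrt S)
\]
over a grid of mesh $2/\sqrt S$ in $[-\sqrt S,\sqrt S]$. This polynomial is monic, and its coefficients converge to those of $\He_t$. So these values approach the set of global minimizers of $\He_t$.

That set is $\{-x_t,x_t\}$, by Sonin's argument (see Szeg\H{o}, 1975, Chapter~VII). Indeed, $\He_t^2+(\He_t')^2/t$ has the derivative $2x(\He_t')^2/t$. So the values of $|\He_t|$ at the non-negative zeros of $\He_t'=t\He_{t-1}$ increase strictly. By the interlacing of zeros, $\He_t(x_t)<0$.

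We conclude that $|z|=(x_t+o(1))\sqrt S$ on the support. By \eqref{eq:herm},
\begin{equation}\label{eq:m}
m_r=O(S^{-r/2})\ \text{ for all }r,\qquad m_r=S^{-r/2}\big(\He_r(x_t)+o(1)\big)\ \text{ for even }r .
\end{equation}
Fix $\eta\in(0,x_t)$ such that $\He_{t-1}'>0$ on $[x_t-\eta,x_t+\eta]$, and let $W$ be the set of integers $\ell$ with $|\ell/\sqrt S-x_t|\leq\eta$. For large $S$, every $\ell$ with $w^*_{\delta_\ell}>0$ lies in $W$, together with $\ell\pm1$ and $\ell\pm2$.

\emph{Step 2: increments with $S-\ell$ even.} Lemma~\ref{lem:inc} and \eqref{eq:herm} show that $-\Delta(\ell)$ is a positive constant times a polynomial in $x=\ell/\sqrt S$ of the form
\begin{equation}\label{eq:poly}
\He_{t-1}(x)+O(1/S),
\end{equation}
again in the sense of coefficients. For large $S$, such a polynomial is strictly increasing on $[x_t-\eta,x_t+\eta]$ and has its zero there at $x_t+O(1/S)$. Thus, for these $\ell\in W$,
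\begin{equation}\label{eq:sign}
\Delta(\ell)>0\ \text{ if }\ell\leq x_t\sqrt S-\tfrac14,\qquad\Delta(\ell)<0\ \text{ if }\ell\geq x_t\sqrt S+\tfrac14 .
\end{equation}

\emph{Step 3: partial profiles.} Let $K>S$ and $\gamma=(K-S)/K\geq1/(S+1)$. By \eqref{eq:ab} and \eqref{eq:m},
\[
a_{r+1}-a_r=a_{r+1}\big(\gamma(1+O(1/S))+O(S^{-r/2})\big).
\]
Hence $a_t-a_{t-1}=a_t\gamma(1+o(1))>0$ and
\[
\frac{a_{r+1}-a_r}{a_t-a_{t-1}}=O(1+S^{1-r/2}).
\]
Divide the second formula of Lemma~\ref{lem:inc} by $(a_t-a_{t-1})S^{(t-1)/2}/(t-1)!$. A term with $r\leq t-3$ then has coefficients of order
\[
S^{-(t-1-r)/2}+S^{(3-t)/2}=O(1/S),
\]
because $t\geq6$. So \eqref{eq:poly} and \eqref{eq:sign} also hold when $S-\ell$ is odd. Within $W$, the value $V(\delta_\ell)$ therefore increases strictly up to $\ell=L-1$ and decreases strictly from $\ell=L$ on. This proves (a).

\emph{Step 4: full profiles.} Let $K=S$. Then $a_r=2/(1-m_r)$, and Lemma~\ref{lem:zeta} gives $a_r=a_{r+1}$ for odd $r$. So $\Delta(\ell)=0$ whenever $S-\ell$ is odd.

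We claim that, for large $S$, $\Delta(\ell)\neq0$ for all $\ell\in W$ with $S-\ell$ even. Suppose that $\Delta(\ell)=0$. Then $\ell/\sqrt S=x_t+o(1)$ by \eqref{eq:sign}. Multiplying the equation $\Delta(\ell)=0$ by $(1-m_t)/2$ gives
\[
-\sum_{r\text{ odd}}P_r^S(\ell)=\sum_{r\text{ odd},\ r\leq t-3}P_r^S(\ell)\,\frac{m_{r+1}-m_t}{1-m_{r+1}} .
\]
The left side is an integer. By \eqref{eq:herm} and \eqref{eq:m}, the right side is
\[
\frac1{\sqrt S}\Big(\sum_{r\text{ odd},\ r\leq t-3}\frac{\He_r(x_t)\He_{r+1}(x_t)}{r!}+o(1)\Big).
\]
Interlacing gives $\He_s(x_t)>0$ for $s\leq t-2$. So for large $S$ the right side lies strictly between $0$ and $1$, a contradiction.

By Step~2 the non-zero increments change sign exactly once in $W$. Hence there is an $L'$ with $S-L'$ odd and $\Delta(L'-1)>0>\Delta(L'+1)$, and the support lies in $\{\delta_{L'-1},\delta_{L'}\}$. These depths are $d$ and $S+1-d$, where $L'=S+1-2d$. By \eqref{eq:sign}, $|L'-x_t\sqrt S|<2$. Since $\zeta_d=\zeta_{S+1-d}$, Lemma~\ref{lem:zeta} gives $\xi^*=\zeta_d$, which proves (b).
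\end{proof}

\end{document}
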